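# No Hidden Drift: Tightening the Diffusion ELBO without Realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

DiPOD keeps diffusion policy gradients reliable by self-distillation. Its guarantee assumes that the student can represent the teacher's policy with a tight ELBO. Since denoising can be computationally hard, we ask whether a model can be loose and still be the best efficient student of itself. We show that it cannot. For every masked diffusion model, an explicit student with polynomial overhead and no data raises the ELBO of **every** sequence by an amount determined by the teacher's on-policy inconsistency. A model that this student cannot improve is therefore nearly tight, even if it is far from its training distribution. This gives a policy-improvement guarantee for DiPOD without realizability. We also determine the worst-case price of tightening. With N teacher calls per prediction, a student recovers log N nats from any sufficiently inconsistent teacher, up to lower-order terms. A matching lower bound holds even on the teacher's own samples.

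## 1 Introduction

Post-training a diffusion policy usually means replacing its intractable log-likelihood by the evidence lower bound (ELBO), as in FPO [2]. Jiang et al. [1] observe that the bound can loosen during training, after which the proxy gradient departs from the true one. Their method, DiPOD, restores tightness by training the model on its own samples. Its analysis assumes *realizability*: some student reproduces the policy with zero gap.

This assumption has computational content. A distribution can be easy to sample and hard to denoise [3], so the tight student may be out of reach. One might then expect a counterpart of pseudorandomness: a model whose ELBO is loose, although no efficient student can profit from the gap. Self-distillation would stall at such a model and leave the policy gradient biased.

> **We show that drift cannot hide from efficient students.** Any noticeable on-policy gap can be converted, with polynomial overhead, into a higher ELBO for all sequences at once. In the worst case, each further nat multiplies the overhead by a factor of about e.

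We make three contributions:

- We construct a **data-free student that dominates any loose teacher** (Theorem A.3). A sampling version applies to general finite-step diffusions, including Gaussian ones (Proposition A.5).
- We obtain **DiPOD's one-step guarantee without realizability**, from a condition that can be checked on samples (Theorem A.4).
- We prove a **matching lower bound**, with leading constant one, for black-box self-distillation (Theorem B.1).

### 1.1 Related Work

**Evidence bounds.** The closest tightness guarantee is the self-distillation lemma of [1, Appendix C], which requires a nearly globally optimal student. The gap can be bounded using a model's own samples [4], and the likelihood can be bracketed by better bounds [5, 6]. Those methods leave the model unchanged. We keep the ordinary ELBO and improve the denoiser.

**Coherence and calibration.** Incoherent forecasts are dominated by coherent ones. This goes back to de Finetti, holds for the logarithmic score [7], and underlies self-improvement by Bregman projection [8]. In our setting the projection is the tight model with law proportional to exp(ELBO), whose conditionals are exponentially large sums. Recent Dutch-book methods for language models work with explicit or local families of events [9, 10]. Our theorem also parallels the equivalence between calibration and optimality under post-processing [11].

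**From distinguishers to predictors.** Turning a distinguisher into a better next-token predictor is Yao's idea [12], developed for autoregressive log loss in [13, 14, 15]. Lemma A.2 adapts it to diffusion through a Monte Carlo Doob transform. The new ingredient is a distinguisher that the model itself supplies and that works for every data distribution.

**Hardness of denoising.** Montanari and Vu [3] derive failures of diffusion sampling from conjectured information–computation gaps. Our lower bound is an unconditional query bound. It holds although the student has oracle access to the denoiser that generated its data.

## 2 Preliminaries

**Masked Diffusion Policies.** Fix a prompt, a finite vocabulary $V$ and a length $n$. A *state* $s$ is a partially revealed sequence. A denoiser gives a positive distribution $q(\cdot|s,i)$ on $V$ for each masked position $i$. One *call* returns these distributions at one state.

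For $x\in V^n$ and an order $\sigma$ of the positions, let $s_k$ reveal $x_{\sigma_1},\dots,x_{\sigma_k}$. With $\sigma$ uniform, set

$$p_\sigma(x)=\prod_{k=1}^n q(x_{\sigma_k}|s_{k-1},\sigma_k),\qquad \pi(x)=\mathbb E_\sigma\, p_\sigma(x),\qquad \mathrm{ELBO}(x)=\mathbb E_\sigma\log p_\sigma(x).$$

Thus $\pi$ is the policy that decodes one token at a time in random order, and ELBO is the usual masked-diffusion bound [16].

**Variational Gaps.** Let $P(\sigma,x)=p_\sigma(x)/n!$ be the law of a rollout, and let $Q(\sigma,x)=\pi(x)/n!$. The on-policy gap of [1] is

$$D=\mathbb E_\pi[\log\pi-\mathrm{ELBO}]=\mathrm{KL}(Q\|P).$$

We also use its Bhattacharyya counterpart, which compares two independent orders:

$$\Gamma=-\log\mathbb E_{\sigma,\sigma'}\sum_x\sqrt{p_\sigma(x)p_{\sigma'}(x)}.$$

Both vanish exactly when the ELBO is tight. If all token probabilities are at least $e^{-B}$, then $\Gamma\le D\le 2(2+nB)\Gamma$ (Lemma A.1).

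**Definition 2.1 (Student).** An *$N$-call student* is an algorithm that receives $(s,i)$ and a random seed, calls the teacher at most $N$ times, and returns a probability vector $q'(\cdot|s,i)$. We write $\mathrm{ELBO}'(x)$ for its ELBO, averaged over the seed.

Each seed gives an ordinary denoiser. On any data distribution, some seed does at least as well as the average.

## 3 Method

### 3.1 Betting against the Teacher

In the ELBO, the order is independent of the sequence. The order being scored is therefore no more likely than a fresh order to give $x$ the higher probability, whatever $x$ is. A loose teacher predicts otherwise, because under $P$ an order tends to favor the sequences it generates. The student can bet against this prediction without knowing the data.

A *test* is a positive function $f(\sigma,x,\xi)$, where $\xi$ is auxiliary randomness. Our main test is a clipped version of $\sqrt{p_{\sigma'}(x)/p_\sigma(x)}$, with $\xi=\sigma'$ a fresh order.

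**Algorithm 1** (student for a test $f$, with $R$ rollouts, on input $(s,i)$)

1. Draw a uniformly random order of the revealed positions, and append $i$.
2. For each $v\in V$, put $v$ at position $i$ and complete the order and sequence $R$ times independently, using the teacher.
3. Let $\hat u(v)$ be the average of $f$ over these completions, with fresh $\xi$ each time.
4. Return $q'(v|s,i)\propto q(v|s,i)\,\hat u(v)$.

**Theorem 3.1 (Informal).** With $O(n^2|V|/\eta)$ calls, Algorithm 1 raises the ELBO of every sequence by at least $(1-e^{-\Gamma})/2-\eta$. With a larger budget $N$, the increase is at least

$$\min\Big\{\Gamma,\ \log\frac{N}{n^2|V|}\Big\}-O(\log\log N).$$

### 3.2 Self-Distillation without Realizability

Reading Theorem 3.1 in the contrapositive turns lack of progress into tightness. Using the reward as a second test controls the return lost in distillation.

**Theorem 3.2 (Informal).** Suppose Algorithm 1 cannot improve a distilled model's objective by more than $\varepsilon$. Then its gap satisfies $1-e^{-\Gamma}=O(\varepsilon)$, its return is within $\sqrt\varepsilon$ of the reference policy's, and its proxy gradient has bias $O(\sqrt\varepsilon)$.

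The objective may be taken under any distribution. The theorem thus also gives a reason for a well-optimized pretrained model to be tight when it has not learned its data distribution.

### 3.3 The Price of Tightening

**Theorem 3.3 (Informal).** There is a random teacher with $|V|=2n$ and $\Gamma,D=\Omega(n)$ from which no $N$-call student gains more than $\log(nN)+O(1)$ nats on the teacher's own samples. This holds up to exponentially large $N$.

In this regime the optimal gain is therefore $\log N\pm O(\log n)$. Formal statements and proofs follow in the appendix.

## 4 A Two-Token Example

Let $V=\{\mathrm A,\mathrm B\}$. If decoded first, position 1 is A with probability $0.9$, and position 2 is A with probability $0.1$. The remaining position copies the first one decoded; the resulting zeros are harmless here.

The policy is uniform on AA and BB. Both have ELBO $\log0.3$, so $D=\log(5/3)\approx0.51$, while $\Gamma=\log(5/4)\approx0.22$.

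As $R\to\infty$, the square-root test gives weight $2/3$ to the favored first token and weight $2$ to the other. The student therefore replaces $0.9$ by $0.75$. Both ELBOs rise to $\log(\sqrt3/4)$, a gain of about $0.37$ nats.

## 5 Conclusion

A loose masked diffusion model always has a better student, and the worst-case gain grows as the logarithm of the overhead. The students are too costly to be a training recipe, and we do not show that gradient descent within a fixed architecture finds them. The lower bound concerns black-box access. Deterministic flows and confidence-based decoding are not covered.

## A Theoretical Analysis of the Student

### A.1 Setup and Basic Lemmas

Write $H^2=\sum_{\sigma,x}(\sqrt P-\sqrt Q)^2$.

**Lemma A.1 (Comparison of gaps).** We have $\Gamma\le D$, $\ e^{-\Gamma}\le\sum\sqrt{PQ}$, and $H^2\le2(1-e^{-\Gamma})$. If $q\ge e^{-B}$, then $D\le(2+nB)H^2$.

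*Proof.* Let $a(x)=\mathbb E_\sigma\sqrt{p_\sigma(x)/\pi(x)}\le1$. Then

$$e^{-\Gamma}=\mathbb E_\pi a^2\le\mathbb E_\pi a=\sum\sqrt{PQ}=1-H^2/2.$$

Two applications of Jensen's inequality give $D\ge\mathbb E_\pi[-\log a^2]\ge\Gamma$.

For the last claim, put $t=\sqrt{P/Q}\ge e^{-nB/2}$. Since $\mathbb E_Qt^2=1$,

$$D=\mathbb E_Q\big[(t-1)^2+2(t-1-\log t)\big].$$

For $t\ge1$, the second summand is at most $(t-1)^2$. For $t<1$, comparing power series in $1-t$ bounds it by $(1+2\log(1/t))(t-1)^2$. Finally, $\mathbb E_Q(t-1)^2=H^2$. ∎

**Lemma A.2 (Guarantee for Algorithm 1).** If $\sup f/\inf f\le M$, then for every $x$,

$$\mathrm{ELBO}'(x)-\mathrm{ELBO}(x)\ \ge\ \mathbb E_{\sigma,\xi}\log f(\sigma,x,\xi)-\log\mathbb E_{P,\xi}f-\frac{nM}{R}.$$

*Proof.* Rescaling $f$ changes nothing, so assume $f\in[1/M,1]$.

**Step 1: bound the Monte Carlo error.** Let $\hat u$ be the average of $R$ independent copies of a variable in $[1/M,1]$ with mean $u$. Then $\operatorname{Var}\hat u\le u/R$. The inequality $\log t\ge(t-1)-(t-1)^2/t$ gives

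$$\mathbb E\log\frac{\hat u}{u}\ \ge\ -\mathbb E\frac{(\hat u-u)^2}{u\hat u}\ \ge\ -\frac MR.\tag{1}$$

**Step 2: analyze one prediction.** Fix $x$ and draw $\sigma$ uniformly. Given $(s_{k-1},\sigma_k)$, the order of the first $k-1$ positions is uniform. When computing the $k$-th term of $\mathrm{ELBO}'(x)$, we may therefore take the order drawn in line 1 to be $\sigma_1,\dots,\sigma_k$.

Let $u_k$ be the expectation of $f$ under $P$, conditioned on the first $k$ positions and tokens agreeing with $(\sigma,x)$. Define $\bar u_k$ in the same way, but without conditioning on the $k$-th token. Then $\hat u(x_{\sigma_k})$ has mean $u_k$, and the normalizer in line 4 has mean $\bar u_k$. By (1) and Jensen's inequality,

$$\mathbb E\log\frac{q'(x_{\sigma_k}|s_{k-1},\sigma_k)}{q(x_{\sigma_k}|s_{k-1},\sigma_k)}\ \ge\ \mathbb E\log u_k-\mathbb E\log\bar u_k-\frac MR.$$

**Step 3: telescope.** Given the past, $\sigma_k$ is uniform on the remaining positions, both under $P$ and with $x$ fixed. The average of $\bar u_k$ over $\sigma_k$ is thus $u_{k-1}$, so $\mathbb E\log\bar u_k\le\mathbb E\log u_{k-1}$. Sum over $k$, and use $u_0=\mathbb E_{P,\xi}f$ and $\log u_n\ge\mathbb E_\xi\log f$. ∎

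### A.2 Performance Guarantee

**Theorem A.3 (Every loose teacher is dominated).** Let $0<\eta\le1$. In each case below, an instance of Algorithm 1 satisfies the bound for all $x\in V^n$.

**(a)** For $K>1$, with $2n|V|\lceil nK^2/\eta\rceil$ calls,

$$\mathrm{ELBO}'(x)\ge\mathrm{ELBO}(x)-\log\Big(\tfrac1K+\big(1-\tfrac1K\big)e^{-\Gamma}\Big)-\eta.$$

**(b)** For an integer $M\ge2$ and $d=\lceil\log M\rceil$, with $(d+1)n^2|V|M$ calls,

$$\mathrm{ELBO}'(x)\ge\mathrm{ELBO}(x)+\min\{\Gamma,\log M\}-\log(d+1)-2.$$

**(c)** If $p_\sigma(y)\le e^bp_{\sigma'}(y)$ for all $\sigma,\sigma',y$, then with $O(n^2|V|e^{3b}/\eta^2)$ calls,

$$\mathrm{ELBO}'(x)\ge\log\pi(x)-\eta.$$

*Proof.* A completion together with its value $p_\sigma(x)$ costs at most $n$ calls, and each comparison order costs $n$ more. In each part we apply Lemma A.2.

(a) Write $p=p_\sigma(x)$ and $p'=p_{\sigma'}(x)$. Let $f$ be $\sqrt{p'/p}$ clipped to $[1/K,K]$. Exchanging the two orders replaces $f$ by $1/f$. Hence $\mathbb E\log f=0$ for every $x$, and

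$$\mathbb E_Pf=\sum_x\mathbb E_{\sigma,\sigma'}\frac{pf+p'/f}{2}.$$

We claim that

$$\frac{pf+p'/f}2\le\frac{p+p'}{2K}+\Big(1-\frac1K\Big)\sqrt{pp'}.$$

Without clipping, the left side is $\sqrt{pp'}$ and the claim is the AM–GM inequality. With clipping, assume by symmetry that $f=1/K$. Then $\sqrt{pp'}\ge Kp'$, and the claim follows from $K+1/K\ge2$. Summing gives $\mathbb E_Pf\le1/K+(1-1/K)e^{-\Gamma}$. Take $R=\lceil nK^2/\eta\rceil$.

(b) Draw $d$ fresh orders. Let $f=1/M$ if $p_\sigma(x)$ strictly exceeds the probability of $x$ under each of them, and let $f=1$ otherwise. For fixed $x$, exchangeability gives $\mathbb E\log f\ge-\log M/(d+1)\ge-1$. Since $p\,\mathbf 1\{p\le p'\}\le\sqrt{pp'}$, a union bound gives $\mathbb E_Pf\le1/M+de^{-\Gamma}$. Take $R=nM$.

(c) Let $\hat\pi(x)$ average $p_{\sigma'}(x)$ over $\lceil2e^b/\eta\rceil$ fresh orders, and put $f=\hat\pi(x)/p_\sigma(x)\in[e^{-b},e^b]$. Then $\mathbb E_Pf=1$. By (1), $\mathbb E\log f\ge\log\pi(x)-\mathrm{ELBO}(x)-\eta/2$. Take $R=\lceil2ne^{2b}/\eta\rceil$. ∎

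Part (c) implements the self-distillation oracle of [1] when the accumulated drift is bounded. Part (a) with $K=2$ gives, for every teacher with $q\ge e^{-B}$, a gain of at least

$$\frac{1-e^{-\Gamma}}2-\eta\ \ge\ \frac{D}{4(2+nB)}-\eta.\tag{2}$$

Now fix a reward $r:V^n\to[0,1]$, any distribution $\mu$ on $V^n$, and $0<\varepsilon\le1$. Call $q$ *$\varepsilon$-converged on $\mu$* if none of the following students raises $\mathbb E_\mu\mathrm{ELBO}$ by more than $\varepsilon$:

- the student of part (a), with $K=2$ and $\eta=\varepsilon$;
- Algorithm 1 with $f=e^{\lambda r(x)}$, $|\lambda|\le4$, and $R=\lceil e^4n/\varepsilon\rceil$.

Each uses $O(n^2|V|/\varepsilon)$ calls. Under the realizability and oracle assumptions of [1], no denoiser at all gains more than $\varepsilon$, so our condition is weaker.

**Theorem A.4 (DiPOD without realizability).** Let $q_\theta$ be $\varepsilon$-converged on $\mu$, and put $\mathcal J(\theta)=\mathbb E_{\pi_\theta}r$.

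1. We have $1-e^{-\Gamma}\le4\varepsilon$. If $q_\theta\ge e^{-B}$, then $D\le8(2+nB)\varepsilon$.
2. We have $|\mathcal J(\theta)-\mathbb E_\mu r|\le\sqrt\varepsilon$.
3. Suppose $\psi=\nabla_\theta\log p_\sigma(x)$ satisfies $\mathbb E_P\psi\psi^\top\preceq\Lambda I$ and $\mathbb E_Q\psi\psi^\top\preceq\Lambda I$. For $A=r-\mathcal J(\theta)$ and $\beta\ge0$, the DiPOD direction $G=\mathbb E_\pi[(A+\beta)\nabla\mathrm{ELBO}]$ satisfies $\|G-\nabla\mathcal J\|^2\le32(1+\beta)^2\Lambda\varepsilon$.

If in addition $\mathcal J$ is $L_{\mathcal J}$-smooth and $0<\alpha\le1/L_{\mathcal J}$, then

$$\mathcal J(\theta+\alpha G)\ge\mathcal J(\theta)+\frac\alpha2\Big[\|\nabla\mathcal J(\theta)\|^2-32(1+\beta)^2\Lambda\varepsilon\Big].$$

*Proof.* The gain (2) holds for every $x$, hence under $\mu$. This proves part 1. Lemma A.1 then gives $H^2\le8\varepsilon$.

For part 2, let $\Delta=\mathbb E_\mu r-\mathcal J(\theta)$ and $\lambda=4\Delta$. Hoeffding's lemma gives $\log\mathbb E_\pi e^{\lambda r}\le\lambda\mathcal J+\lambda^2/8$. By Lemma A.2, the gain under $\mu$ is at least $2\Delta^2-\varepsilon$. Hence $\Delta^2\le\varepsilon$.

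For part 3, note that $G=\mathbb E_Q[(A+\beta)\psi]$. Since $\mathbb E_P\psi=0$, also $\nabla\mathcal J=\mathbb E_P[(A+\beta)\psi]$. For a unit vector $v$, put $g=(A+\beta)v^\top\psi$. By Cauchy–Schwarz,

$$|\mathbb E_Qg-\mathbb E_Pg|^2\le H^2\big(2\mathbb E_Pg^2+2\mathbb E_Qg^2\big)\le32(1+\beta)^2\Lambda\varepsilon.$$

As in [1], smoothness bounds the increase of $\mathcal J$ below by

$$\alpha\langle\nabla\mathcal J,G\rangle-\frac\alpha2\|G\|^2=\frac\alpha2\big(\|\nabla\mathcal J\|^2-\|G-\nabla\mathcal J\|^2\big).\qquad∎$$

### A.3 General Diffusion Models

Consider a Markov sampler $z_0=\varnothing,z_1,\dots,z_n=x$ with a Markov forward process. Suppose both can be sampled and have positive, computable transition densities. Let $p_z(x)$ be the sampler's joint density divided by the forward density of $z=(z_1,\dots,z_{n-1})$ given $x$.

Define $\pi$, ELBO and $\Gamma$ as before, with forward paths in place of orders and integrals in place of sums over $x$. A student now only has to sample its transitions, which need not be Gaussian.

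**Proposition A.5.** Lemma A.2 and Theorem A.3 hold in this setting, with the factor $|V|$ removed from the call counts.

*Proof.* Take $f\in[1/M,1]$. At $z_{k-1}$, the student draws the earlier states from the forward process, obtaining a history $h$. It completes $R$ teacher rollouts, selects one with probability proportional to its test value $f_j$, and keeps that rollout's first step.

Let $u(h)$ and $u(h,z_k)$ be the teacher's conditional expectations of $f$. Given $h$, the density of the selected step relative to the teacher's kernel is

$$\mathbb E\Big[\frac{Rf_1}{f_1+\dots+f_R}\ \Big|\ \text{rollout 1 starts with }z_k\Big]\ \ge\ \frac{R\,u(h,z_k)}{1+R\,u(h)}\ \ge\ \frac{u(h,z_k)}{u(h)}\,e^{-M/R}.$$

The first inequality uses $f_1\le1$, independence and Jensen's inequality.

Average over $h$ and use concavity of the logarithm. By the Markov property, $h$ has the conditional law of the true history along a forward path from $x$. The expected logarithms therefore telescope, which proves Lemma A.2. The proof of Theorem A.3 uses only this lemma, (1), exchangeability of the paths given $x$, and the identity $\mathbb E_Pg=\int\mathbb E_z[p_z(x)g]\,dx$. ∎

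## B The Lower Bound

**Theorem B.1 ($N$ calls recover at most about $\log N$ nats).** There are constants $c,C>0$ with the following property. Let $m$ be large, $n=4001m$, and $2^{-n}\le\gamma\le n^{-4}$. There is a random teacher with $|V|=2n$ and $q\ge\gamma/(2n)$ such that:

1. Every realization has $D\ge cn$. If $\gamma=2^{-n}$, it also has $\Gamma\ge cn$.
2. For $1\le N\le e^{m/2}$, every $N$-call student, even with unlimited computation, satisfies
$$\mathbb E_{\rm teacher}\,\mathbb E_{x\sim\pi}\big[\mathrm{ELBO}'(x)-\mathrm{ELBO}(x)\big]\le\log(nN)+C.$$

This covers students trained on teacher rollouts, with the training calls counted in $N$, because training can be replayed from the seed. Taking $\gamma=n^{-4}$ gives $B=O(\log n)$. For polynomial budgets, the factor $n$ in (2) is therefore necessary up to logarithms.

### B.1 Construction

The teacher writes noise, then chooses a codeword, and completes the noise to a corrupted copy of that codeword. Re-masked outputs carry evidence of the codeword much earlier than its own trajectories do. The teacher uses the codeword once this evidence reaches $m$ nats. We show that $N$ queries can anticipate that threshold by only about $\log N$ nats.

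**Distributions.** A token is a pair (label, bit) in $V=[n]\times\{0,1\}$. The first $m$ labels are *index* labels, and the other $4000m$ are *payload* labels. A state is *valid* if its labels are distinct. A random string $z\in\{0,1\}^n$ defines a random sequence by listing the pairs $(\ell,z_\ell)$ in a uniformly random arrangement.

Let $\nu$ be the law obtained from a uniform string. For $\omega=(j,w)\in\{0,1\}^m\times\{0,1\}^{4000m}$, let $\nu_\omega$ be the law obtained from $(j,w\oplus e)$, where $e$ is uniform of Hamming weight $1000m$. The average of $\nu_\omega$ over $\omega$ is $\nu$. Define

$$L_\omega(s)=\log\frac{\nu_\omega(s)}{\nu(s)}=\log\Big(2^{|s|}\Pr\nolimits_\omega[z\text{ agrees with }s]\Big),$$

with $L_\omega=-\infty$ on invalid states.

**Teacher.** Draw a uniform codebook $\mathcal C=(w_j)_{j\in\{0,1\}^m}$ and put $\omega_j=(j,w_j)$. If $s$ is valid and contains all index labels, let $\mathrm{dec}_{\mathcal C}(s)$ be the index they spell. Otherwise, let it be the first $j$ with $L_{\omega_j}(s)\ge m$, or $\bot$ if there is none.

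With $k_0=30m$, define $\tilde q$ by three rules:

1. If $\mathrm{dec}_{\mathcal C}(s)=j$, predict the conditional law $\nu_{\omega_j}(\cdot|s)$.
2. If $\mathrm{dec}_{\mathcal C}(s)=\bot$ and $|s|<k_0$, predict $\nu(\cdot|s)$, a uniform unused label with a fair bit.
3. Otherwise, predict the smallest missing index label with a fair bit.

On invalid states, or when the conditional law is undefined, $\tilde q$ is uniform instead. The teacher is $q=(1-\gamma)\tilde q+\gamma\,\mathrm{Unif}(V)$.

### B.2 Proof of Theorem B.1

We use Ville's inequality: a nonnegative supermartingale starting at 1 ever reaches $t$ with probability at most $1/t$.

**Step 1: identify the policy.** Let $\pi^*=2^{-m}\sum_j\nu_{\omega_j}$. We claim that for every codebook,

$$\mathrm{TV}(\pi,\pi^*)\le\delta:=(2/e)^m+n\gamma.\tag{3}$$

Consider the unsmoothed process that follows rule 2 for $|s|<k_0$ and rule 3 afterwards until the index is complete, and then follows rule 1. Its index $j$ is uniform. At most $k_0$ payload bits precede completion of the index, so the conditional in rule 1 is defined.

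Given $j$, the final error pattern has weight $1000m$, and its law is invariant under permutations of the payload labels. It is therefore uniform. The rules ignore positions, so the arrangement is uniform and independent of the string. The output law is thus $\pi^*$.

Until the index is complete, all bits are fair, so each $e^{L_{\omega_j}}$ is a martingale. By Ville's inequality, some $L_{\omega_j}$ reaches $m$ during this period with probability at most $2^me^{-m}$. Otherwise the process agrees with the sampler of $\tilde q$. Smoothing adds at most $n\gamma$, which proves (3).

**Step 2: show that the gap is large.** Draw $x\sim\nu_\omega$ and an independent uniform order, and write $L_k=L_\omega(s_k)$.

For $k<k_0$, a new payload bit is an error with conditional probability in $[0.24,0.26]$, and a new index bit adds $\log2$ to $L_k$. By Pinsker's inequality, the increments have conditional mean at least $0.1$, and they lie in $[-1,1]$. Azuma's inequality gives $\Pr[L_{k_0}<2m]\le e^{-m/240}$. Since $e^{-L_k}$ is a supermartingale,

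$$\Pr[L_k<m]\le e^{-m/240}+e^{-m}\qquad(k\ge k_0).\tag{4}$$

Let $E$ be the event $\max_jL_{\omega_j}(s_{k_0})\ge m$. By (3) and (4), $Q(E^c)\le e^{-\Omega(n)}+n\gamma$.

Under $P$, the first $k_0$ steps follow smoothed rule 2, or the uniform rule on invalid states, until $\mathrm{dec}_{\mathcal C}\ne\bot$. Under those rules each $e^{L_{\omega_j}}$ is a supermartingale, and all labels play symmetric roles. Hence

$$P(E)\le(2/e)^m+(k_0/n)^m.$$

Part 1 now follows from data processing and from Lemma A.1 with Cauchy–Schwarz:

$$D\ge Q(E)\log\frac1{P(E)}-\log2,\qquad e^{-\Gamma}\le\sqrt{P(E)}+\sqrt{Q(E^c)}.$$

**Step 3: reduce to a regret comparison.** Mix the student's predictions with the uniform distribution, with weight $1/n$. This lowers its ELBO by at most 2. Both ELBOs are now $O(n\log(n/\gamma))$ in absolute value. By (3), replacing $\pi$ by $\pi^*$ changes the expected gain by $o(1)$.

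Draw $\omega=(j,w)$ uniformly and $x\sim\nu_\omega$. Independently draw $\sigma$, the seed, and a uniform codebook $\mathcal C^0$. Obtain $\mathcal C$ by replacing entry $j$ of $\mathcal C^0$ with $w$. Then $\mathcal C$ is uniform, and $x\sim\pi^*$ given $\mathcal C$.

Let $\mathcal G_k$ be generated by $\mathcal C^0$, the seed, $\sigma$ and $s_k$. Let $\mathcal F_k$ also include $\omega$. Given $\mathcal F_k$, the next token has law $\nu_\omega(\cdot|s_k)$. For $\hat q$ equal to the teacher or the student, define

$$\mathrm{Reg}(\hat q)=\mathbb E\big[\log\nu_\omega(x)-\mathrm{ELBO}_{\hat q}(x)\big]=\sum_{k<n}\mathbb E\,\mathrm{KL}\big(\nu_\omega(\cdot|s_k)\,\big\|\,\hat q(\cdot|s_k,\sigma_{k+1})\big).\tag{5}$$

The gain equals $\mathrm{Reg}(q)-\mathrm{Reg}(q')$.

**Step 4: the teacher's regret is at most $m+O(1)$.** Call step $k$ *exceptional* if some $j'\ne j$ has $L_{\omega_{j'}}(s_k)\ge m$, or if $k\ge k_0$ and $L_k<m$.

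Let $h_k$ be the number of index labels in $s_k$. Averaging $e^{L_{\omega_{j'}}(s_k)}$ over the independent codeword $w_{j'}$ gives $2^{h_k}$ if $j'$ agrees with the revealed index bits, and zero otherwise. The sum over $j'\neq j$ is at most $2^m$. By Markov's inequality and (4), each step is exceptional with probability $e^{-\Omega(n)}$. Every KL term for the teacher is $O(n)$, so exceptional steps contribute $o(1)$.

At any other step, the teacher either uses $\nu_\omega$, or uses $\nu$ with $k<k_0$ and $L_k<m$. Smoothing costs at most $2\gamma$ per step. Put

$$\kappa_k=\mathrm{KL}\big(\nu_\omega(\cdot|s_k)\,\|\,\nu(\cdot|s_k)\big)=\mathbb E[L_{k+1}-L_k|\mathcal F_k],$$

which is at most 1 for $k<k_0$. Then

$$\mathrm{Reg}(q)\le\sum_{k<k_0}\mathbb E\big[\kappa_k\mathbf 1\{L_k<m\}\big]+o(1).$$

Let $T_1$ be the first $k$ with $L_k\ge m$, capped at $k_0$. By optional stopping, the terms before $T_1$ sum to $\mathbb EL_{T_1}\le m+1$. By Azuma's inequality, the event $\{T_1+\ell<k_0,\ L_{T_1+\ell}<m\}$ has probability at most $e^{-\ell/800}$. The remaining terms therefore sum to $O(1)$.

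**Step 5: bound what the queries can find.** Let $q^0$ be the student run against the teacher built from $\mathcal C^0$. Let $Y_k$ consist of $s_k$ and the states queried in this run on input $(s_k,\sigma_{k+1})$. This set is $\mathcal G_k$-measurable and has at most $N+1$ elements.

Given $\mathcal G_k$, the parameter $\omega$ has density $e^{L_\omega(s_k)}$ relative to the uniform law. Hence, for each $y\in Y_k$,

$$\mathbb E\big[e^{L_\omega(y)-L_k}\,\big|\,\mathcal G_k\big]\le\operatorname{avg}_\omega e^{L_\omega(y)}\le1.$$

Put $Z=\max_{k\le k_0}\max_{y\in Y_k}(L_\omega(y)-L_k)\ge0$. Jensen's inequality gives

$$\mathbb EZ\le\log\big((k_0+1)(N+1)\big).\tag{6}$$

Say that a *collision* occurs at $k$ if $\mathrm{dec}_{\mathcal C^0}(y)=j$ for some $y\in Y_k$. Given $\mathcal G_k$, the unrevealed bits of $j$ are uniform. For $k\le k_0$, counting subsets of revealed index labels gives $\mathbb E2^{h_k}\le(1+k_0/n)^m\le1.01^m$. A collision at some $k\le k_0$ therefore has probability at most

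$$(k_0+1)(N+1)\,0.505^m=e^{-\Omega(n)}.\tag{7}$$

If $\mathrm{dec}_{\mathcal C^0}(y)\ne j$ and $L_\omega(y)<m$, then both codebooks decode $y$ to the same value, which is not $j$. The two teachers then give the same answer at $y$.

**Step 6: the student's regret is at least $m-\log(nN)-O(1)$.** Let $T$ be the first $k$ at which a collision occurs or $\max_{y\in Y_k}L_\omega(y)\ge m$, capped at $k_0$. It is a stopping time for $(\mathcal F_k)$.

For $k<T$, the two runs of the student receive identical answers, so $q'$ and $q^0$ make the same prediction. Dropping the later, nonnegative terms of (5) and applying optional stopping gives

$$\mathrm{Reg}(q')\ge\mathbb E[L_T-\log W_T],\qquad W_k=\prod_{t=1}^k\frac{q^0(x_{\sigma_t}|s_{t-1},\sigma_t)}{\nu(x_{\sigma_t}|s_{t-1})}.$$

The sequence $x$ has law $\nu$ and is independent of $\mathcal C^0$, the seed and $\sigma$. Thus $W_k$ is a nonnegative $(\mathcal G_k)$-supermartingale with $W_0=1$. Ville's inequality gives $\mathbb E\log W_T\le\mathbb E\max_k\log W_k\le1$.

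If no collision occurs and $L_{k_0}\ge m$, then some $y\in Y_T$ has $L_\omega(y)\ge m$, so $L_T\ge m-Z$. By (4) and (7), these conditions fail with probability $e^{-\Omega(n)}$, and $L_T\ge-k_0$ always. Together with (6),

$$\mathrm{Reg}(q')\ge m-\log\big((k_0+1)(N+1)\big)-1-o(1).$$

Subtracting this from the bound of Step 4 proves part 2. ∎
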